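# A Short Convergence Proof for Heterogeneity-aware Parameter Servers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the regret bounds of Jiang, Cui, Zhang, and Yu for ConSGD and DynSGD, two variants of stochastic gradient descent under bounded staleness. We first examine the existing proofs and find that most of their calculations can be avoided. Our first contribution is a single elementary lemma that yields both ConSGD bounds for every horizon, with equal or smaller constants. Our second contribution is to derive the DynSGD bound from the same lemma, with the factor $\mu+3$ reduced to $\mu+2$. The original DynSGD proof uses an unstated decorrelation hypothesis. We prove the bound under that hypothesis and under a natural alternative, and show by example that it is false with no such hypothesis.

## 1. INTRODUCTION

In a parameter server, workers compute gradients on out-of-date copies of a shared model. The *Stale Synchronous Parallel (SSP)* protocol [2] limits how old these copies may be. To reduce the harm done by slow workers, Jiang et al. [4] let the server scale each update down. Their ConSGD divides an update by the number of workers $M$, and their DynSGD divides it by its staleness, whose mean is $\mu$.

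For $T$ updates and staleness threshold $s$, their main results bound the regret by multiples of

$$B=FL\sqrt{\frac{2(s+1)M}{T}},$$

where $L$ bounds the gradients and $F$ the distances. The bounds are $(M+3)B$ and $3B$ for ConSGD, depending on the learning rate, and $(\mu+3)B$ in expectation for DynSGD. We ask: *how much of the analysis behind these bounds is needed?*

### Overview of Technical Contributions

**Anatomy of Existing Proofs.** Existing SSP proofs compare what a worker reads with a reference parameter taken *before* the worker's update, and then estimate the error of each read. We take the reference *after* the update, and count the reads that each update can disturb. The first choice removes the squared-gradient term. The second removes the separate treatment of the first clocks and the requirement that $T$ be large.

**Constant Learning Rate Schedule.** We obtain $(M+2)B$ and $3B$ for ConSGD, for every horizon and every SSP execution.

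**Dynamic Learning Rate Schedule.** We obtain $(\mu+2)B$ for DynSGD under the hypothesis that the original proof uses, and show that this hypothesis cannot simply be dropped.

**Overview.** Section 2 fixes the model and Section 3 examines the earlier proofs. Sections 4 and 5 state the results. Section 6 discusses related work and Section 7 concludes. The proofs are in Appendices A and B and rely on no result from the cited papers. Appendix C contains the counterexample, which those proofs do not use.

## 2. PRELIMINARIES

### 2.1 Execution Model

Each of $M$ workers runs for $C$ clocks, and $T=CM$. The update of worker $m$ at clock $c$ has index $t=(c-1)M+m$, and we write $c(t)=c$. The worker reads a parameter $\widetilde w_t\in\mathbb R^n$, takes a subgradient $g_t$ of a convex loss $f_t$ at $\widetilde w_t$, and sends

$$u_t=-\eta_tg_t,\qquad \eta_t=\sigma/\sqrt t .$$

The server divides $u_t$ by a number $\mu_t\ge1$.

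**Stale Synchronous Parallel.** A read is a sum over the set $S_t$ of updates visible to it:

$$\widetilde w_t=w_0+\sum_{i\in S_t}\frac{u_i}{\mu_i}. \tag{1}$$

The SSP rule is that $S_t$ contains every $i$ with $c(i)<c(t)-s$ and no $i$ with $c(i)>c(t)+s$. Otherwise $S_t$ is arbitrary. The formal definitions of ConSGD and DynSGD in [4, Eqs. (8) and (11)] are special cases.

**Reference Parameter.** As in [2, 4], we also add up the updates in index order:

$$w_t=w_0+\sum_{i=1}^{t}\frac{u_i}{\mu_i}. \tag{2}$$

### 2.2 Performance Model

**Regret.** Let $w^*$ minimize $f=\frac1T\sum_tf_t$. The regret of the sequence $W$ of reads is

$$R[W]=\frac1T\sum_{t=1}^Tr_t,\qquad r_t=f_t(\widetilde w_t)-f_t(w^*).$$

**Assumption 1.** (Bounded gradients) $\|g_t\|\le L$ for $1\le t\le T$.

**Assumption 2.** (Bounded distance) $d_t:=\frac12\|w_t-w^*\|^2\le F^2$ for $0\le t\le T$.

In [4], the distance bound is stated for all pairs of points of $\mathbb R^n$, which cannot hold literally. We keep only the instances used in the proofs there. Throughout, we write

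$$\nu=(s+1)M,\qquad \sigma_0=\frac{F}{L\sqrt{2\nu}},\qquad B=FL\sqrt{\frac{2\nu}{T}}.$$

## 3. ANATOMY OF EXISTING PROOFS

**The SSP Argument.** The proof in [4] follows Ho et al. [2] and has four steps.

1. It splits the discrepancy between a read and the reference into delayed and early updates, and bounds their number and indices.
2. It expands the linearized regret into a squared gradient, a distance decrement, and inner products with the two kinds of update.
3. It bounds the learning rates in those inner products by $\eta_{\max(1,t-\nu)}$, and sums separately over $t\le\nu$ and $t>\nu$.
4. It absorbs the contribution of the first range by taking $T$ large.

The first two steps are then repeated for DynSGD. For the bound $3B$, the last step needs $T>\nu^2/4$. With $s=3$ and $M=30$ this means $T>3600$, whereas the 50-clock runs in [4, Section 7.4.1] have $T=1500$.

**The Perturbed Iterate Argument.** The simplest general method we know is that of Mania et al. [9]. It replaces step 1 by a symmetric window around each update, an idea we borrow. It retains the expansion of step 2, with separate gradient and mismatch terms. It is developed for strongly convex objectives and a constant learning rate, so it does not address steps 3 and 4.

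**Summary.** Our argument has only two terms. A worker's own update is treated as one more update that the worker has not seen, so it needs no term of its own. Counting each learning rate $\eta_i$ at its own index makes steps 3 and 4 unnecessary. Leaving $\mu_t$ arbitrary lets one argument serve both algorithms.

## 4. CONSGD

**Algorithm.** ConSGD is the case $\mu_t=M$ of Eq. (1).

**Intuition.** The reference $w_t$ has already used $g_t$, so its linearized regret is paid for by its progress toward $w^*$. The worker reads $\widetilde w_t$ instead, but any one update contributes to the difference for at most $2\nu$ values of $t$.

**Theoretical Analysis.** The following theorem, proved in Appendix A, implies [4, Theorem 1].

**Theorem 1** (ConSGD). *Under Assumptions 1 and 2, every execution satisfies*

$$R[W]\le(M+2)B\qquad\text{if }\sigma=\sigma_0, \tag{3}$$

$$R[W]\le3B\qquad\text{if }\sigma=M\sigma_0. \tag{4}$$

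The proof also gives $3B$ for unscaled SGD under SSP, where [4, Proposition 1] quotes $4B$ from [2].

## 5. DYNSGD

### 5.1 DynSGD Algorithm

In DynSGD, $\mu_t$ is the *staleness* of $u_t$: the number of updates, including $u_t$, computed from the same replica [4, Section 5.1]. The execution is now random, and Assumptions 1 and 2 are required almost surely. As in [4, Appendix B], $\mathbb E[\mu_t]=\mu$ for every $t$.

### 5.2 Theoretical Guarantee of DynSGD

**Theorem 2** (DynSGD). *Let $\sigma=\sigma_0$, let Assumptions 1 and 2 hold, and suppose that either*

*(a) each $\mu_t$ is uncorrelated with $d_{t-1}-d_t$; or*

*(b) the $\mu_t$ have a common distribution, and each $\mu_t$ is independent of $r_t$.*

*Then*

$$\mathbb E\big[R[W]\big]\le(\mu+2)B. \tag{5}$$

Appendix B gives the proof.

Condition (a) does not appear in the statement of [4, Theorem 2], but its proof uses it. On taking expectations, that proof replaces $\mu_t$ by $\mathbb E[\mu_t]$ in the product with the distance decrement. It also replaces $1/\mu_t$ by $1/\mathbb E[\mu_t]$, a step we do not need. Case (a) therefore recovers everything the original argument establishes.

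Since the decrement itself involves $\mu_t$, condition (b) is often more natural. It holds when the $\mu_t$ are identically distributed and each is independent of the losses and the read $\widetilde w_t$, taken jointly.

### 5.3 Discussion of Limitations

We do not prove [4, Theorem 2] with no decorrelation hypothesis, because that reading is false.

**Proposition 1.** *There is a random DynSGD execution with fixed losses, fixed $F,L,M,s$, and $\sigma=\sigma_0$, such that Assumptions 1 and 2 hold, the $\mu_t$ have a common distribution with mean $5/3$, and $\mathbb E[R[W]]\to1/48$ as $T\to\infty$.*

Since $B\to0$, no constant multiple of $B$ bounds this regret. The example, given in Appendix C, uses the definition of staleness in which the theorem is stated. It makes no claim about the version counters of the implementation [4, Algorithm 2] or about the experiments.

## 6. RELATED WORK

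The telescoping sum with learning rates $\sigma/\sqrt t$ is due to Zinkevich [15]. Langford et al. [7] extended the analysis to delayed gradients, and Ho et al. [2] to SSP. The proof of Ho et al. is the template for [4] and for later systems such as HetPipe [10]. Agarwal and Duchi [1, Appendix C] observe that assuming bounded iterates without projection is restrictive. Our results share that assumption with [2, 4].

The closest method to ours is the perturbed iterate analysis [9], which also draws attention to hidden independence assumptions in asynchronous SGD. In online learning, splitting delayed regret into a reference regret and a drift is standard [5, 13], as is counting the rounds during which a gradient is missing [12]. Hsieh et al. [3] treat several agents with different views, using dual averaging. Evaluating a loss after its update is the "be the leader" idea of Kalai and Vempala [6], and Qiu et al. [11] use such a look-ahead sequence for delayed feedback. We claim none of these devices. Our contribution is the short proof of the SSP bounds that results from combining them, and the correction to the DynSGD statement.

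Unequal worker weights are known to change the objective being minimized [8, 14]. Proposition 1 shows that staleness weights can have this effect.

## 7. CONCLUSION

We derived the regret bounds for ConSGD and DynSGD from one lemma, with no restriction on the horizon and no loss in the constants. We also made explicit the hypothesis on which the DynSGD bound rests, and showed that some such hypothesis is necessary.

## APPENDIX

## A. PROOF OF CONSGD'S CONVERGENCE BOUND

For $1\le t\le T$, define the read error bound and the progress of update $t$ by

$$e_t=L^2\sum_{i:\,|c(i)-c(t)|\le s}\eta_i,\qquad p_t=\frac{d_{t-1}-d_t}{\eta_t}.$$

**Lemma 1.** *Let $\sigma=\sigma_0$ and let Assumptions 1 and 2 hold. For any divisors $\mu_t\ge1$,*

$$r_t\le e_t+\mu_tp_t,\qquad \sum_{t=1}^Te_t\le2TB,\qquad \sum_{t=1}^Tp_t\le TB .$$

*Proof.* Convexity of $f_t$ gives

$$r_t\le\langle g_t,\widetilde w_t-w_t\rangle+\langle g_t,w_t-w^*\rangle .$$

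The sums (1) and (2) differ only in updates $i$ with $|c(i)-c(t)|\le s$, and $\|u_i/\mu_i\|\le L\eta_i$. So the first term is at most $e_t$. The second is at most $\mu_tp_t$, because

$$d_{t-1}=\tfrac12\big\|w_t-w^*+\tfrac{\eta_t}{\mu_t}g_t\big\|^2\ge d_t+\tfrac{\eta_t}{\mu_t}\langle g_t,w_t-w^*\rangle .$$

Each $\eta_i$ occurs in at most $(2s+1)M\le2\nu$ of the $e_t$, and $\sum_{i\le T}i^{-1/2}\le2\sqrt T$. Hence

$$\sum_te_t\le4\nu L^2\sigma_0\sqrt T=2TB .$$

Finally, since $0\le d_t\le F^2$,

$$\sigma_0\sum_tp_t=\sum_t\big(\sqrt t-\sqrt{t-1}\big)d_{t-1}-\sqrt T\,d_T\le F^2\sqrt T=\sigma_0TB.\qquad\square$$

*Proof of Theorem 1.* If $\sigma=\sigma_0$ and every $\mu_t$ equals $k$, summing Lemma 1 gives $R[W]\le(k+2)B$. Taking $k=M$ proves (3). An execution with $\sigma=M\sigma_0$ and $\mu_t=M$ has the same parameters as one with $\sigma=\sigma_0$ and $\mu_t=1$, so taking $k=1$ proves (4). $\square$

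## B. PROOF OF DYNSGD'S CONVERGENCE BOUND

*Proof of Theorem 2.* We apply Lemma 1, noting that the $e_t$ are deterministic.

Under (a), $\mathbb E[r_t]\le e_t+\mu\,\mathbb E[p_t]$, and summing over $t$ gives (5).

Under (b), let $\kappa=\mathbb E[1/\mu_t]$, so that $\kappa\ge1/\mu$ by Jensen's inequality. Taking expectations in $(r_t-e_t)/\mu_t\le p_t$ gives $\mathbb E[r_t]\le e_t+\mathbb E[p_t]/\kappa$. Summing over $t$ gives $\mathbb E[R[W]]\le2B+B/\kappa\le(\mu+2)B$. $\square$

## C. A COUNTEREXAMPLE FOR DYNSGD

*Proof of Proposition 1.* Take $n=1$, $M=3$, $s=1$, $F=L=4$, and $w_0=0$, so that $\sigma_0=1/\sqrt{12}$.

**Losses.** Let $h(0)=0$ and $h'(x)=\max(-4,\min(x,4))$. Worker $m$ always has the loss $h(w-b_m)$, where $(b_1,b_2,b_3)=(-1,0,1)$. These losses are convex and satisfy Assumption 1. On $[-1,1]$ they equal $\frac12(w-b_m)^2$ and their average is $\frac12w^2+\frac13$, so $w^*=0$.

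**Schedule.** Draw one worker $J$ uniformly at the start. In clock $c$, the other two workers read the current global parameter $x_c$ and push their updates. Worker $J$ then reads the result $y_c$ and pushes its update, producing $x_{c+1}$. This obeys SSP. The updates of $J$ have staleness 1 and all others have staleness 2, so the $\mu_t$ have a common distribution with mean $5/3$. Explicitly,

$$y_c=x_c-\tfrac12\sum_{m\ne J}\eta_{3c-3+m}(x_c-b_m),\qquad x_{c+1}=y_c-\eta_{3c-3+J}(y_c-b_J).$$

**Boundedness.** Both steps are convex combinations of the current parameter and the $b_m$. Thus all reads lie in $[-1,1]$, and $|u_t|\le2\sigma_0<0.6$. Each $w_t$ is within two updates of some $x_c$, so $|w_t|<2.2$. Assumption 2 follows, even for all pairs of points involved.

**Limit.** Put $\gamma_c=\eta_{3c}$. The learning rates in clock $c$ are $\gamma_c+O(\gamma_c^3)$, and $y_c-x_c=O(\gamma_c)$. Since $\sum_{m\ne J}b_m=-b_J$,

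$$x_{c+1}-\tfrac{b_J}{4}=(1-2\gamma_c)\big(x_c-\tfrac{b_J}{4}\big)+O(\gamma_c^2).$$

Let $z_c=|x_c-b_J/4|$ and $\varepsilon>0$. For all large $c$, the error term is at most $2\varepsilon\gamma_c$ in absolute value, so

$$z_{c+1}-\varepsilon\le(1-2\gamma_c)(z_c-\varepsilon).$$

As $\sum_c\gamma_c=\infty$, we get $\limsup z_c\le\varepsilon$. Hence the reads converge to $b_J/4$, and

$$R[W]\to f(b_J/4)-f(0)=b_J^2/32 .$$

Averaging over the three values of $J$ gives $1/48$. $\square$
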